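# The Worst-Case Cost of Estimating the Optimum of a Linear Program from Normal Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The unknown technology coefficients of a linear program can be observed with independent normal errors, at known prices $C_{ik}$ and with known variances $\sigma_{ik}^2$. Prékopa and Hou gave sample sizes that yield a confidence interval for the optimum value, provided the components of the optimal solutions can be bounded in advance. We allow sequential sampling and determine the least worst-case cost of such an interval up to an absolute constant factor, for all prices and variances. If the objective coefficients and right hand sides are 1 and the optimum is known to be at most $U$, then relative accuracy $\varepsilon\le1/2$ at confidence level $1-\delta\ge3/4$ has a cost of order
$$C_0+U^2W\varepsilon^{-2}\log(1/\delta).$$
Here $C_0$ is the price of one compulsory observation of each unknown coefficient, and $W$ is the largest row or column sum of $(C_{ik}\sigma_{ik}^2)$. No logarithm of the dimension appears. We also find the order of the cost when the sample sizes are fixed in advance. The upper bound extends to mixed inequality constraints, given bounds on the norms of the optimal solutions, and, with a larger additive term, to errors with bounded fourth moments.

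**Keywords:** Stochastic programming, sequential sampling, confidence interval, minimax cost, matrix game.

**AMS Subject Classification:** 90C15, 62L12, 62F25, 91A05.

## 1 Preliminaries

We study the linear programming problem

$$
\begin{array}{l}
\max\{x_1+\cdots+x_n\}\\
\text{subject to}\\
a_{i1}x_1+\cdots+a_{in}x_n\le1,\quad i=1,\dots,m,\\
x_1,\dots,x_n\ge0 .
\end{array}\tag{1}
$$

Any positive objective coefficients and right hand sides can be brought to this form by scaling. Let $\mu^{(0)}$ be the optimum value and $x^{(0)},y^{(0)}$ optimal primal and dual solutions. For $A=(a_{ik})$ put $v(A)=\min_x\max_i(Ax)_i$, where $x$ runs over the probability vectors. By duality, $\mu^{(0)}$ is finite exactly when $v(A)>0$, and then $\mu^{(0)}=1/v(A)$.

An observation of $a_{ik}$ costs $C_{ik}>0$. All observations are independent, and those of $a_{ik}$ are identically distributed with mean $a_{ik}$. Numbers $\sigma_{ik}\ge0$, not all zero, are given; $\sigma_{ik}=0$ marks a known coefficient, which is not sampled. We assume one of the following conditions.

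(a) The observations of $a_{ik}$ are normal with variance $\sigma_{ik}^2$. In this case we put $\gamma=3$.

(b) Their variance is at most $\sigma_{ik}^2$ and their fourth central moment is at most $\gamma\sigma_{ik}^4$, where $\gamma\ge3$ is known.

A *procedure* may randomize and may choose each observation in the light of the earlier ones. It stops with probability 1, after taking $N_{ik}\ge1$ observations of each unknown coefficient. Its cost is $\sum C_{ik}N_{ik}$, and its output $\mu$ should satisfy

$$
\mathbb P\big((1-\varepsilon)\mu\le\mu^{(0)}\le(1+\varepsilon)\mu\big)\ge1-\delta. \tag{2}
$$

Throughout, $0<\varepsilon\le1/2$ and $0<\delta\le1/4$. The letter $K$ stands for positive absolute constants, which may change from place to place. We write

$$
w_{ik}=C_{ik}\sigma_{ik}^2,\qquad w_{i\cdot}=\sum_kw_{ik},\qquad w_{\cdot k}=\sum_iw_{ik},
$$
$$
W=\max\Big\{\max_iw_{i\cdot},\ \max_kw_{\cdot k}\Big\},\qquad C_0=\sum_{\sigma_{ik}>0}C_{ik}.
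$$

We recall the theorem to be improved, with equal tolerances on the two sides. Its original statement also carries regularity conditions from Prékopa (1972), which its proof does not use.

**Theorem 1.1** (Prékopa and Hou, 2003, Theorem 2.1 and problem (6)). *Assume (a), and let $x^{(0)}\le X$, $y^{(0)}\le Y$. Let $\Phi$ be the standard normal distribution function. If fixed sample sizes satisfy*

$$
\prod_{i}\Phi\Bigg(\frac{\varepsilon}{\sqrt{\sum_k\sigma_{ik}^2X_k^2/N_{ik}}}\Bigg)\ge1-\frac\delta2,\qquad
\prod_{k}\Phi\Bigg(\frac{\varepsilon}{\sqrt{\sum_i\sigma_{ik}^2Y_i^2/N_{ik}}}\Bigg)\ge1-\frac\delta2, \tag{3}
$$

*then (2) holds for the optimum value $\mu$ computed from the sample means.*

For later comparison we bound the cost of (3) from below. Put

$$
V_1=\sum_i\Big(\sum_k\sqrt{w_{ik}}\,X_k\Big)^2,\qquad V_2=\sum_k\Big(\sum_i\sqrt{w_{ik}}\,Y_i\Big)^2 .
$$

Let $t_i$ be the argument of the $i$th factor in the first product. By Cauchy's inequality, row $i$ costs at least $t_i^2\varepsilon^{-2}(\sum_k\sqrt{w_{ik}}X_k)^2$. Each factor is at least $1-\delta/2$, and the columns are treated alike. Hence (3) implies

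$$
\sum C_{ik}N_{ik}\ge\frac{(V_1+V_2)\log(1/\delta)}{K\varepsilon^2}. \tag{4}
$$

Moreover, at least half of the factors $\Phi(t_i)$ are not smaller than $(1-\delta/2)^{2/m}\ge1-2\delta/m$. So if $\sum_k\sqrt{w_{ik}}X_k$ does not depend on $i$, then

$$
\sum C_{ik}N_{ik}\ge\frac{V_1\log(m/\delta)}{K\varepsilon^2}. \tag{5}
$$

The closest later results concern bandits and matrix games, with additive accuracy $\eta$. For observations in $[-1,1]$, the regret bound of Audibert and Bubeck (2009), applied to both players, gives $v(A)$ from $O((m+n)\eta^{-2}\log(1/\delta))$ observations (see also Ito et al., 2025). This takes no account of unequal prices or variances. For a single column with unequal variances, Zhou and Tian (2022) show that selecting an $\eta$-best entry takes of the order of $\sum_i\sigma_i^2\eta^{-2}\log(1/\delta)$ observations. Carmon et al. (2020) solve a game from $O(L^2\eta^{-2}\log(mn))$ randomly chosen entries, where $L$ is the largest Euclidean norm of a row or column. Our $W$ is the counterpart of their $L^2$, and their logarithm comes from the use of the entropy.

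We know of no earlier bound for a general array $(w_{ik})$ that is free of this logarithm. Removing it makes the upper and lower bounds agree, and this is the main work of the paper. Related but different questions are studied by Zheng et al. (2017), who assume that $A$ is known, and by Maiti et al. (2023) and Jiang and Zhang (2026), who give instance-dependent bounds for equilibria.

For the lower bounds we need a special case of a standard inequality.

**Lemma 1.1** (Kaufmann, Cappé and Garivier, 2016, Lemma 1). *Assume (a). Let $A'$ differ from $A$ only in the unknown entry $(i,k)$, by $\Delta$. Suppose that an event determined by a procedure has probability at least $1-\delta$ under $A$ and at most $\delta$ under $A'$. Then*

$$
\frac{\Delta^2}{2\sigma_{ik}^2}\,\mathbb E_A N_{ik}\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\frac14\log\frac1\delta .
$$

## 2 Main Results

Put $C_1=C_0$ in case (a), and $C_1=K\gamma^2(m+n)^9C_0\log(1/\delta)$ in case (b). In neither case does $C_1$ depend on $\varepsilon$ or $A$.

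**Theorem 2.1.** *Assume (a) or (b), and let $U>0$ be given. There is a procedure that satisfies (2) for every real matrix $A$ with $\mu^{(0)}\le U$, and whose cost never exceeds*

$$
C_1+K\,\frac{U^2W}{\varepsilon^2}\log\frac1\delta . \tag{6}
$$

*For each such $A$, with probability at least $1-\delta$ the cost is also at most*

$$
C_1+K\Big(U^2+\frac{(\mu^{(0)})^2}{\varepsilon^2}\Big)W\log\frac1\delta . \tag{7}
$$

The procedure needs neither the vectors $X,Y$ nor a bound on the entries of $A$. If all $w_{ik}$ are equal, then (5) and its analogue for columns show that Theorem 1.1 costs at least $(\mu^{(0)})^2W\log((m+n)/\delta)/(K\varepsilon^2)$. This holds for every $A$, even with $X=x^{(0)}$ and $Y=y^{(0)}$. Thus, for small $\varepsilon$, (7) saves the logarithm of the dimension while using less information. Unequal $w_{ik}$ are compared in Corollary 3.1.

The proof rests on three lemmas. The first provides a convex function to take the place of the entropy. Let $P=(p_{ij})$ be a symmetric nonnegative $d\times d$ matrix with row sums at most 1. Obtain $P^{(s)}$ from $P$ by replacing the entries larger than $64^{-s}$ with 0. For $z\ge0$ define

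$$
R(z)=\sum_iz_i^{13/12}-\sum_{i,j}p_{ij}\sqrt{z_iz_j}-\sum_{s=0}^\infty2^{-s/2}\sum_i\sqrt{z_i(P^{(s)}z)_i}, \tag{8}
$$

$$
\rho_i(z)=\sum_j\sqrt{p_{ij}}\,z_j,\qquad \omega_i(z)=z_i+(Pz)_i .
$$

Only finitely many $P^{(s)}$ are nonzero. The middle part of (8) is, up to a linear term, the functional of Donsker and Varadhan (1975). The last part is modelled on the square root potential of Audibert and Bubeck (2009), but here the weights themselves depend on $z$.

**Lemma 2.1.** *Let $z>0$ and $\sum_iz_i\le1$. Then the absolute values of the terms in (8) add up to at most 6, $\nabla^2R(z)\succeq I/12$, and $H=(\nabla^2R(z))^{-1}$ satisfies*

$$
\sum_i\frac{\rho_i(z)^2}{\omega_i(z)}\,H_{ii}\le8000. \tag{9}
$$

**Proof.** By Cauchy's inequality the three sums in (8) are at most $1$, $1$ and $\sum_s2^{-s/2}<4$.

Let $Q(u)=u^TQu$ be the second derivative of $R$ at $z$ in the direction $(z_iu_i)_i$. The second derivative of $-\sqrt{ab}$ in the direction $(a\alpha,b\beta)$ is $\sqrt{ab}\,(\alpha-\beta)^2/4$. Therefore $Q\ge Q_1+Q_2+Q_3$, where

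$$
Q_1=\frac1{12}\sum_iz_i^{13/12}u_i^2,\qquad Q_2=\frac14\sum_{i,j}p_{ij}\sqrt{z_iz_j}\,(u_i-u_j)^2,
$$

$$
Q_3=\frac14\sum_{s,i}2^{-s/2}\sqrt{z_i(P^{(s)}z)_i}\,\Big(u_i-\sum_j\pi^{(s)}_{ij}u_j\Big)^2,\qquad \pi_{ij}^{(s)}=\frac{p^{(s)}_{ij}z_j}{(P^{(s)}z)_i}.
$$

Terms with $(P^{(s)}z)_i=0$ are omitted. From $Q_1$ we get $\nabla^2R\succeq I/12$ and $H_{ii}\le12z_i^{11/12}\le12\sqrt{z_i}$.

*Step 1: the large entries of $P$.* Put

$$
l_i=\sum_{j:\,p_{ij}\le\sqrt{z_i}}p_{ij}z_j,\qquad g_i=\min\{z_i,l_i\},\qquad\theta_i=g_i/z_i\le1 .
$$

Split $\rho_i$ according to whether $p_{ij}\le\sqrt{z_i}$, and apply Cauchy's inequality to both parts:

$$
\rho_i^2\le2l_i+2(Pz)_i\sum_{j:\,p_{ij}>\sqrt{z_i}}z_j\le2l_i+\frac{2(Pz)_i^2}{\sqrt{z_i}} .
$$

Hence $\rho_i^2/\omega_i\le2\theta_i+2(Pz)_i/\sqrt{z_i}$. The second terms contribute at most $24\sum_i(Pz)_i\le24$ to (9). Since $H_{ii}=z_i^2(Q^{-1})_{ii}$, it remains to prove

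$$
\sum_iz_ig_i(Q^{-1})_{ii}\le3984. \tag{10}
$$

*Step 2: an inequality on a large subspace.* Let $\lambda\in\{1,\frac12,\frac14,\dots\}$, $r\in\{1,2,4,\dots\}$ and $S_\lambda=\{i:\lambda/2<z_i\le\lambda\}$. We construct a subspace on which

$$
\sum_{i\in S_\lambda}g_iu_i^2\le24r\,Q(u). \tag{11}
$$

The indices with $\theta_i\le2rz_i^{1/12}$ contribute at most $24rQ_1$ to the left hand side. Let $S$ consist of the remaining indices of $S_\lambda$. For $i\in S$ choose the integer $s_i\ge0$ with

$$
\theta_i/(2r)<2^{-s_i}\le\theta_i/r .
$$

Then $64^{-s_i}>\sqrt{z_i}$, so $(P^{(s_i)}z)_i\ge l_i\ge g_i>0$. Write $\pi_{ij}=\pi_{ij}^{(s_i)}$ and $\bar u_i=\sum_j\pi_{ij}u_j$. We have $\sum_j\pi_{ij}=1$ and

$$
g_i\pi_{ij}\le z_j\min\{p_{ij},(\theta_i/r)^6\}. \tag{12}
$$

Also $2^{-s_i/2}\sqrt{z_i(P^{(s_i)}z)_i}\ge g_i/\sqrt{2r}$, whence

$$
\sum_{i\in S}g_i(u_i-\bar u_i)^2\le6rQ_3. \tag{13}
$$

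Let $J=\{j:z_j\le r^2\lambda\}$, $e_j=\sum_{i\in S}g_i\pi_{ij}$ and $E=\sum_{i\in S}g_iu_i^2$. For $i\in S$ and $j\in J$, (12) gives $g_i\pi_{ij}\le\sqrt2\,r\,p_{ij}\sqrt{z_iz_j}$. Using $u_j^2\le2u_i^2+2(u_i-u_j)^2$ we obtain

$$
\sum_{j\in J}e_ju_j^2\le2E+12rQ_2. \tag{14}
$$

Consider the matrix with entries $\sqrt{g_i/e_j}\,\pi_{ij}$, where $i\in S$, $j\in J$ and $e_j>0$. Let $\varphi$ be the sum of the squares of its entries. At most $8\varphi$ of its singular values exceed $8^{-1/2}$. Our subspace is defined by two requirements: $u_j=0$ for $j\notin J$, and the vector $(\sqrt{e_j}\,u_j)$ is orthogonal to the right singular vectors belonging to these singular values. On this subspace

$$
\sum_{i\in S}g_i\bar u_i^2\le\frac18\sum_{j\in J}e_ju_j^2 .
$$

With (13) and (14) this gives $E\le12rQ_3+\frac14(2E+12rQ_2)$, that is, $E\le24rQ_3+6rQ_2$. This proves (11).

*Step 3: the codimension.* We claim that for $i\in S$,

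$$
\pi_{ij}\le\frac{p_{ij}}{r^2}+\frac{4z_j^2}{r^4\lambda^2}.
$$

If $z_j\le g_i/r^2$, then (12) bounds $\pi_{ij}$ by the first term. Otherwise (12) gives $\pi_{ij}\le(\theta_i/r)^6r^2z_j^2/g_i^2\le z_j^2/(r^4z_i^2)$, which is at most the second term. By the definition of $e_j$,

$$
\varphi\le\sum_{j\in J}\max_{i\in S}\pi_{ij}\le\frac{|S_\lambda|}{r^2}+\frac4{r^4\lambda^2}\sum_{j\in J}z_j^2 .
$$

Summation over $\lambda$, with geometric series in the last two cases, yields

$$
\sum_\lambda\lambda|S_\lambda|\le2,\qquad\sum_\lambda\lambda\,\#\{j:z_j>r^2\lambda\}\le\frac2{r^2},\qquad\sum_\lambda\frac1\lambda\sum_{j:\,z_j\le r^2\lambda}z_j^2\le2r^2 .
$$

The codimension $\nu(\lambda,r)$ of our subspace is at most $\#\{j\notin J\}+8\varphi$. Consequently

$$
\sum_\lambda\lambda\,\nu(\lambda,r)\le82/r^2. \tag{15}
$$

*Step 4: counting eigenvalues.* Let $G_\lambda$ be the diagonal matrix with entries $g_i$ on $S_\lambda$ and 0 elsewhere. The matrix $Q^{-1/2}G_\lambda Q^{-1/2}$ has rank at most $|S_\lambda|$. By (11) and the Courant–Fischer theorem, at most $\nu(\lambda,r)$ of its eigenvalues exceed $24r$. Its trace is the integral over $t>0$ of the number of eigenvalues exceeding $t$. Hence

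$$
\sum_{i\in S_\lambda}g_i(Q^{-1})_{ii}\le24|S_\lambda|+\sum_{r=1,2,4,\dots}24r\,\nu(\lambda,r).
$$

Multiply by $\lambda$, sum over $\lambda$ and use (15). The left hand side of (10) is at most $48+24\cdot82\cdot2=3984$. □

It is convenient to allow real sample sizes. A *request of size* $\tau>0$ for $a_{ik}$ has *nominal cost* $C_{ik}\tau$, and is answered as follows.

In case (b), the answer is the mean of $\lceil\tau\rceil$ new observations. In case (a), we interpolate the partial sums of the observations linearly and add independent Brownian bridges multiplied by $\sigma_{ik}$. The result is a Brownian motion with drift $a_{ik}$. The answer is its increment over the next unused interval of length $\tau$, divided by $\tau$. Requests of total size $\tau'$ then consume only $\lceil\tau'\rceil$ observations.

Our decisions will depend on the answers only. Given the earlier answers, those to a new group of requests are independent and unbiased; in case (a) this is the strong Markov property. They have variance at most $\sigma_{ik}^2/\tau$ and fourth central moment at most $\gamma(\sigma_{ik}^2/\tau)^2$. Since $\gamma\ge3$, a linear combination of them also has fourth central moment at most $\gamma$ times the square of its variance bound.

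The procedures below request each coefficient at most $K\gamma^2(m+n)^9\log(1/\delta)$ times. Their true cost therefore exceeds their nominal cost by at most $C_1$.

The next lemma treats arbitrary known vectors $b,c$. Let $d=m+n+1$. Take nonempty compact convex sets $\mathcal X\subseteq\{x\ge0:\|x\|_1\le1\}$ and $\mathcal Y\subseteq\{y\ge0:\|y\|_1\le2\}$ with $0\in\mathcal Y$, and put $Z=\mathcal Y\times\mathcal X\times\{1\}$. Suppose that $\Lambda>0$ and a matrix $P$ as above satisfy, for all $z=(y,x,1)\in Z$ and all $i,k$,

$$
\sum_k\sqrt{w_{ik}}\,x_k\le\sqrt\Lambda\,\rho_i(z),\qquad\sum_i\sqrt{w_{ik}}\,y_i\le\sqrt\Lambda\,\rho_{m+k}(z). \tag{16}
$$

One choice that always works is $\Lambda=W$ and $p_{i,m+k}=p_{m+k,i}=w_{ik}/W$, with the other entries 0.

**Lemma 2.2.** *Suppose (16) holds, and let $\eta>0$. There is a procedure of nominal cost at most $K\Lambda\eta^{-2}\log(1/\delta)$ with the following property. If $\max\{c^Tx:Ax\le b,\ x\ge0\}$ has optimum value $\mu^*$ and optimal primal and dual solutions with $x^*\in\mathcal X$, $2y^*\in\mathcal Y$, then the output is within $\eta$ of $\mu^*$ with probability at least $1-\delta$.*

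**Proof.** We use dual averaging (Nesterov, 2009) with an implicit step (compare Nemirovski, 2004). It is applied to the skew-symmetric matrix of Dantzig (1951),

$$
M=\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix}.
$$

Let $|\cdot|$ be the Euclidean norm. For $z\in Z$ put $\tilde z_j=(z_j+1/d)/5$ and $f(z)=R(\tilde z)$. Lemma 2.1 applies to $\tilde z$, so $|f|\le6$, $\nabla^2f\succeq I/300$ and $(\nabla^2f(z))^{-1}=25H(\tilde z)$. Let

$$
F(L)=\max_{z\in Z}\{z^TL-f(z)\},
$$

and let $z(L)$ be the maximizer. Strong convexity gives

$$
|z(L)-z(L')|^2\le300\,(z(L)-z(L'))^T(L-L'). \tag{17}
$$

*Step 1: an expansion of $F$.* Each term of (8) is a constant multiple of $a^{13/12}$ or $\sqrt{aa'}$, where $a,a'$ are linear forms in $\tilde z$ with nonnegative coefficients. As $\tilde z_j\ge1/(5d)$, such a form has relative derivative at most $d|h|$ in absolute value when $z$ moves in the direction $h$. So the third derivative of $f$ in that direction is bounded by $Kd^3|h|^3$ throughout $Z$.

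Let $z=z(L)$ and $h=z(L+D)-z$. Then $|h|\le300|D|$ by (17), and $h^T(L-\nabla f(z))\le0$ by the optimality of $z$. Taylor's formula gives

$$
\begin{aligned}
F(L+D)-F(L)-z^TD&\le h^TD-\tfrac12h^T\nabla^2f(z)h+Kd^3|h|^3\\
&\le\tfrac{25}2D^TH(\tilde z)D+Kd^3|D|^3 .
\end{aligned}\tag{18}
$$

*Step 2: the procedure.* First request each unknown $a_{ik}$ with size $\Lambda/(mnC_{ik}\eta^2)$. Call the answers $\hat a_{ik}$, and let $\hat M$ be the matrix $M$ formed with them.

Put $T=\lceil\gamma^2d^9\rceil$ and $L_0=0$. At stage $t=1,\dots,T$ let $z_t$ solve

$$
z_t=z\big(L_{t-1}+\hat Mz_t/(T\eta)\big).
$$

A solution exists by Brouwer's theorem. It is unique by (17) and the skew-symmetry of $\hat M$, and hence depends continuously on the data.

Write $z_t=(y,x,1)$. To estimate $(Ax)_i$ we divide the budget $B_i=\Lambda\omega_i(\tilde z_t)/(T\eta^2)$ by Neyman's rule. That is, with $\beta_i=\sum_k\sqrt{w_{ik}}x_k$, we request each $a_{ik}$ for which $w_{ik}x_k>0$ with size

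$$
\frac{B_i\sqrt{w_{ik}}\,x_k}{C_{ik}\beta_i}.
$$

The nominal cost is at most $B_i$, and the resulting unbiased estimate has variance at most $\beta_i^2/B_i$. We estimate $(A^Ty)_k$ in the same way, by separate requests, with budget $\Lambda\omega_{m+k}(\tilde z_t)/(T\eta^2)$. This produces an estimate $G_t$ of $Mz_t$, and we set $L_t=L_{t-1}+G_t/(T\eta)$.

The result of the run is $c^T\bar x$, where $\bar z=(\bar y,\bar x,1)$ is the average of $z_1,\dots,z_T$. Since $\sum_j\omega_j(\tilde z_t)\le2$, the nominal cost of the run is at most $3\Lambda/\eta^2$.

*Step 3: a bound for $\mathbb EF(L_T)$.* Put

$$
\zeta_t=\frac{G_t-Mz_t}{T\eta},\qquad\Delta_t=\frac{(M-\hat M)z_t}{T\eta},\qquad D_t=\zeta_t+\Delta_t .
$$

Given the past, $\Delta_t$ is fixed and the components of $\zeta_t$ are independent with mean 0. By (16) and $z_t\le5\tilde z_t$, the $j$th component has conditional variance at most

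$$
\frac{25\rho_j(\tilde z_t)^2}{T\omega_j(\tilde z_t)}\le\frac{25}T. \tag{19}
$$

It follows that $\mathbb E|\zeta_t|^4\le K\gamma d^2/T^2$.

Let $\Xi$ be the maximum of $|\hat a_{ik}-a_{ik}|\sqrt{\Lambda/w_{ik}}\,/\eta$ over the unknown entries. Then $\mathbb E\,\Xi^4\le\gamma(mn)^3\le\gamma d^6$. By (16) and $\rho_j(z_t)\le4$, each component of $\Delta_t$ is at most $4\Xi/T$ in absolute value. Hence $\mathbb E|\Delta_t|^4\le K\gamma d^8/T^4$. By the choice of $T$,

$$
\mathbb E|\Delta_t|^2\le K/T,\qquad d^3\,\mathbb E|D_t|^3\le K\gamma^{3/4}d^{9/2}T^{-3/2}\le K/T .
$$

Furthermore, (19), (9) and $H\preceq12I$ give

$$
\mathbb E\,D_t^TH(\tilde z_t)D_t\le25\cdot8000/T+12\,\mathbb E|\Delta_t|^2\le K/T .
$$

Let $L'=L_{t-1}+\hat Mz_t/(T\eta)$, so that $z_t=z(L')$ and $L_t=L'+D_t$. Skew-symmetry gives $F(L')=z_t^TL_{t-1}-f(z_t)\le F(L_{t-1})$ and $z_t^T\Delta_t=0$. Also $\mathbb E\,z_t^T\zeta_t=0$. Applying (18) at $L'$ we get $\mathbb EF(L_t)\le\mathbb EF(L_{t-1})+K/T$. Since $F(0)\le6$, we conclude that $\mathbb EF(L_T)\le K$.

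*Step 4: the optimum value.* Feasibility and duality imply

$$
y^{*T}(A\bar x-b)\ge c^T\bar x-\mu^*,\qquad x^{*T}(c-A^T\bar y)\ge\mu^*-b^T\bar y .
$$

So the nonrandom points $z^+=(2y^*,x^*,1)$ and $z^-=(0,x^*,1)$ of $Z$ satisfy

$$
(z^\pm)^TM\bar z\ge\pm(c^T\bar x-\mu^*).
$$

We have $L_T=M\bar z/\eta+\sum_t\zeta_t$ and $(z^\pm)^TL_T\le F(L_T)+6$. Therefore

$$
\frac{|c^T\bar x-\mu^*|}\eta\le F(L_T)+6+\Big|\sum_t(z^+)^T\zeta_t\Big|+\Big|\sum_t(z^-)^T\zeta_t\Big| .
$$

By (19), each of the two martingale sums has second moment at most $25|z^\pm|^2\le400$. Thus $\mathbb E|c^T\bar x-\mu^*|\le K_0\eta$ for an absolute constant $K_0$.

Replace $\eta$ by $\eta/(4K_0)$. By Markov's inequality, a run then has the required accuracy with probability at least $3/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ independent runs has it with probability at least $1-\delta$. □

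**Lemma 2.3.** *For each $\eta>0$ there is a procedure of nominal cost at most $KW\eta^{-2}\log(1/\delta)$ whose output, for every real matrix $A$, is within $\eta$ of $v(A)$ with probability at least $1-\delta$.*

**Proof.** Request each unknown $a_{ik}$ with size $W/(mnC_{ik}\eta^2)$. The answers $\hat a_{ik}$ have variance at most $mn\eta^2$. Put $\hat a_{ik}=a_{ik}$ for the known entries, and

$$
\Gamma=2\max_{i,k}|\hat a_{ik}|+2mn\eta\sqrt{2/\delta}.
$$

By Chebyshev's inequality, with probability at least $1-\delta/2$ all numbers $a_{ik}+\Gamma$ lie in $[\Gamma/2,3\Gamma/2]$. Condition on answers for which this is so.

Consider the program with matrix $(a_{ik}+\Gamma)$ and all $b_i=c_k=\Gamma/2$. The components of an optimal primal or dual solution add up to $\Gamma/(2(v(A)+\Gamma))\le1$. The optimum value is

$$
\mu^*=\frac{\Gamma^2}{4(v(A)+\Gamma)}\in[\Gamma/6,\Gamma/2].
$$

Apply Lemma 2.2 with the largest allowed sets $\mathcal X,\mathcal Y$, with $\Lambda=W$, accuracy $\eta/9$ and error probability $\delta/2$. Project the result onto $[\Gamma/6,\Gamma/2]$ and apply the map $t\mapsto\Gamma^2/(4t)-\Gamma$. This map sends $\mu^*$ to $v(A)$ and has Lipschitz constant 9 on the interval. □

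**Proof of Theorem 2.1.** We know that $v=v(A)\ge1/U$. Apply Lemma 2.3 twice, with error probability $\delta/2$ each time, and raise any estimate below $1/U$ to $1/U$.

The first application, with $\eta=1/(2U)$, gives $v_1$. The second, with $\eta=\varepsilon v_1/2\ge\varepsilon/(2U)$, gives $v_2$. We return $\mu=1/v_2$. The bound (6) follows.

If the first application succeeds, then $v/2\le v_1\le3v/2$, which gives (7). If both succeed, then $|\mu^{(0)}/\mu-1|=|v_2-v|/v\le\varepsilon$, which gives (2). □

We now show that for normal observations (6) is best possible up to the constant, for every array of prices and variances.

**Theorem 2.2.** *Assume (a). Suppose a procedure satisfies (2) for all positive matrices $A$ with $\mu^{(0)}\le U$. Then for one of these matrices its expected cost is at least*

$$
\max\Big\{C_0,\ \frac{U^2W}{50\,\varepsilon^2}\log\frac1\delta\Big\}.
$$

**Proof.** The bound $C_0$ follows from $N_{ik}\ge1$. Put $\Delta=5\varepsilon/U$. Since $1+5\varepsilon>(1+\varepsilon)/(1-\varepsilon)$, the events in (2) belonging to $v(A)=1/U$ and to $v(A)=1/U+\Delta$ are disjoint.

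Fix a column $k$. Give it the entries $1/U$, and let all other entries be $4/U$. Then $v(A)=1/U$, and raising any one entry of column $k$ by $\Delta$ raises $v(A)$ by $\Delta$. For each unknown entry of this column, Lemma 1.1 gives

$$
\mathbb E_AN_{ik}\ge\frac{\sigma_{ik}^2}{2\Delta^2}\log\frac1\delta. \tag{20}
$$

Next fix a row $i$. Give it the entries $1/U+\Delta$, and let all other entries be $1/U$. Then $v(A)=1/U+\Delta$, and lowering any one entry of row $i$ by $\Delta$ lowers $v(A)$ by $\Delta$. So for this matrix (20) holds along row $i$.

Choose a row or column whose $w$-sum is $W$, multiply (20) by $C_{ik}$ and add. □

Sequential sampling cannot be dispensed with. For fixed sample sizes the cost involves all the $w_{ik}$, and not just one row or column.

**Theorem 2.3.** *Assume (a), and for the unknown entries put $\ell_{ik}=\log\frac{w_{i\cdot}+w_{\cdot k}}{\delta w_{ik}}$. Among procedures with nonrandom sample sizes that satisfy (2) whenever $\mu^{(0)}\le U$, the least cost is within an absolute constant factor of*

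$$
C_0+\frac{U^2}{\varepsilon^2}\sum_{w_{ik}>0}w_{ik}\ell_{ik}.
$$

*This order is attained by $N_{ik}=\lceil8U^2\sigma_{ik}^2\ell_{ik}/\varepsilon^2\rceil$, with $\mu$ computed from the sample means.*

For one column and equal prices, this is essentially the weighted naive allocation of Zhou and Tian (2022).

**Proof.** Let $\eta=\varepsilon/U$. With the stated sizes, the error $\xi_{ik}$ of a sample mean has standard deviation $s\le\eta/\sqrt{8\ell_{ik}}\le\eta/4$. Hence

$$
\mathbb E(\xi_{ik}-\eta/2)_+\le se^{-\eta^2/(8s^2)}\le\frac{\eta\delta w_{ik}}{4w_{\cdot k}} .
$$

Let $x$ be a probability vector attaining $v(A)$. If $v(A+\xi)>v(A)+\eta$, then $(\xi x)_i>\eta$ for some $i$, so that $\sum_{i,k}x_k(\xi_{ik}-\eta/2)_+>\eta/2$. By Markov's inequality this has probability at most $\delta/2$. The opposite deviation is symmetric. As $\eta\le\varepsilon v(A)$, (2) follows.

For the lower bound let $\Delta=5\varepsilon/U$ and $t_{ik}=N_{ik}\Delta^2/\sigma_{ik}^2$. The cost is $\Delta^{-2}\sum w_{ik}t_{ik}$, where from now on sums run over unknown entries. By (20), $t_{ik}\ge\frac12\log(1/\delta)$.

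Take the matrix built for column $k$ in the preceding proof, and mix its alternatives with weights proportional to $e^{-t_{ik}}$. Under the unaltered matrix their likelihood ratios are independent, with mean 1 and variances $e^{t_{ik}}-1$. The likelihood ratio of the mixture therefore has variance at most $(\sum_ie^{-t_{ik}})^{-1}$. This variance is at least four times the squared total variation distance, and that distance is at least $1-2\delta\ge1/2$. Thus $\sum_ie^{-t_{ik}}\le1$, and Jensen's inequality gives

$$
\sum_iw_{ik}t_{ik}\ge\sum_iw_{ik}\log(w_{\cdot k}/w_{ik}).
$$

The same argument applies to the rows. It remains to note that

$$
\ell_{ik}\le\log(w_{i\cdot}/w_{ik})+\log(w_{\cdot k}/w_{ik})+\log(2/\delta)
$$

and that the cost is at least $C_0$. □

## 3 The Case of Mixed Constraints and Known Bounds

Now let $b,c$ be arbitrary known vectors, and let the inequalities have either direction:

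$$
\begin{array}{l}
\max\ c^Tx\\
\text{subject to}\\
(Ax)_i\le b_i,\quad i=1,\dots,r,\\
(Ax)_i\ge b_i,\quad i=r+1,\dots,m,\\
x\ge0 .
\end{array}\tag{21}
$$

For mixed constraints Prékopa and Hou (2003, Theorem 3.1) obtain a one-sided confidence bound. We obtain both sides.

**Theorem 3.1.** *Assume (a) or (b). Suppose that (21) has an optimal primal-dual pair with $\|x^{(0)}\|_1\le U_1$ and $\|y^{(0)}\|_1\le U_2$, where $U_1,U_2>0$ are known. Then its optimum value can be estimated within $\eta>0$, with probability at least $1-\delta$, at a cost not exceeding*

$$
C_1+K\,\frac{U_1^2U_2^2W}{\eta^2}\log\frac1\delta .
$$

*If this pair is also known to satisfy $x_k^{(0)}\le X_k$ and $|y_i^{(0)}|\le Y_i$ for all $i,k$, and $V_1+V_2>0$, then $U_1^2U_2^2W$ may be replaced by $U_2^2V_1+U_1^2V_2$.*

**Proof.** Multiply the last $m-r$ constraints by $-1$, and replace $b,c$ by $b/U_1,c/U_2$. The $w_{ik}$ do not change. The optimal solutions become nonnegative with $\ell_1$ norms at most 1, and the optimum value is divided by $U_1U_2$. Lemma 2.2, with $\Lambda=W$ and accuracy $\eta/(U_1U_2)$, gives the first assertion.

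For the second, add the conditions $x\le X/U_1$ and $y\le2Y/U_2$ to the definitions of $\mathcal X$ and $\mathcal Y$. Put

$$
\beta_i=\frac1{U_1}\sum_k\sqrt{w_{ik}}X_k,\qquad\beta_{m+k}=\frac2{U_2}\sum_i\sqrt{w_{ik}}Y_i,\qquad\Lambda=\sum_{j<d}\beta_j^2=\frac{V_1}{U_1^2}+\frac{4V_2}{U_2^2}.
$$

Let $p_{jd}=p_{dj}=\beta_j^2/\Lambda$ for $j<d$, with the other entries 0. The row sums of $P$ are at most 1. Since $z_d=1$ on $Z$, we have $\sqrt\Lambda\,\rho_j(z)=\beta_j$ for $j<d$. So (16) holds and Lemma 2.2 applies. □

**Corollary 3.1.** *In problem (1) assume (a). Suppose it is known that $x^{(0)}\le X$, $y^{(0)}\le Y$ and $U/2\le\mu^{(0)}\le U$, and that $V_1+V_2>0$. Then (2) can be achieved at a cost not exceeding*

$$
C_0+K\min\{U^2W,\ V_1+V_2\}\,\varepsilon^{-2}\log(1/\delta).
$$

**Proof.** Apply Theorem 3.1 with $U_1=U_2=U$ and $\eta=\varepsilon U/4$. The inequality $|\mu-\mu^{(0)}|\le\varepsilon\mu^{(0)}/2$ implies the inequalities in (2). □

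By (4), this cost is never more than an absolute constant times that of any sample sizes satisfying (3). The one additional requirement is that $\mu^{(0)}$ be known within a factor 2. This is automatic when $X=x^{(0)}$. Otherwise it can be secured, at any prescribed confidence level, by a preliminary use of Theorem 1.1 with $\varepsilon=1/3$.

## 4 An Illustrative Example

Suppose there are $m=2^h$ resources, which are grouped into pairs, the pairs into quadruples, and so on. There is one activity for each group $I$, including the single resources and the whole set, so that $n=2m-1$. Let $C_{iI}=1$ and $\sigma_{iI}^2=1/|I|$ for $i\in I$, and let the other coefficients be known. The observations are normal.

Every column sum of $(w_{iI})$ is 1, and every row sum is $1+\frac12+\dots+2^{-h}$. Thus $W<2$, while $\sum w_{iI}=2m-1$ and $C_0=m(h+1)$.

Take $U=1$, $\delta=1/4$ and $\varepsilon^2\le1/C_0$. Let the true matrix have entries 1 in the column of the whole set and 4 elsewhere. Then $\mu^{(0)}=1$ and $x^{(0)}$ is the unit vector of that column, so (5) applies with $V_1=1$. Table 4.1 compares the costs.

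| Sampling plan | Information used | Cost |
|---|---|---|
| Best fixed sample sizes (Theorem 2.3) | $\mu^{(0)}\le1$ | at least $m/(K\varepsilon^2)$ |
| Theorem 1.1 | $x^{(0)}$ and $y^{(0)}$ exactly | at least $(\log m)/(K\varepsilon^2)$ |
| Theorem 2.1 | $\mu^{(0)}\le1$ | at most $K/\varepsilon^2$ |

Table 4.1

The comparison concerns orders of magnitude. We have not optimized the constants or the number $T$ of stages, and both are large. For small problems the sample sizes (3) will be cheaper.

## 5 Application in Game Theory

Let $A$ be the unknown payoff matrix of a zero-sum game in which the row player maximizes. The value of the game is $v(A)$.

**Theorem 5.1.** *Assume (a), and let $\eta>0$. Among procedures that estimate $v(A)$ within $\eta$ with probability at least $1-\delta$ for every real $A$, the least worst-case expected cost is within an absolute constant factor of*

$$
C_0+W\eta^{-2}\log(1/\delta).
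$$

**Proof.** The upper bound is Lemma 2.3. For the lower bound repeat the proof of Theorem 2.2 with $\Delta=3\eta$ and with $\eta$ in place of $1/U$. □

Theorem 5.1 could not have been proved by first finding nearly optimal strategies, because for these a logarithm is necessary. Abe, Ariu and Wang (2026) also relate duality gaps to maxima of normal variables, in a lower bound for repeated play. We include a short proof of the statement we need.

**Theorem 5.2.** *Assume (a), with all $C_{ik}=\sigma_{ik}=1$, $m=2h$, $n=h+1$ and $h\ge2$. Suppose a procedure never takes more than $B$ observations and, for every real $A$, returns with probability at least $3/4$ a probability vector $x$ with $\max_i(Ax)_i\le v(A)+\eta$. Then $B\ge h\log h/(K\eta^2)$.*

**Proof.** Number the columns $0,\dots,h$, and let $\Gamma\ge4\eta$. For real $\alpha_1,\dots,\alpha_h$ let the components of $Ax$ be

$$
\pm\big((\Gamma+\alpha_i)x_0-h\Gamma x_i\big),\qquad i=1,\dots,h.
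$$

If all $|\alpha_i|\le\Gamma$, then $v(A)=0$, and a successful output makes all these expressions at most $\eta$. Summing those with the minus sign gives $x_0\ge1/4$. Consequently $h\Gamma x_i/x_0-\Gamma$ is within $4\eta$ of $\alpha_i$ for every $i$.

Choose the $\alpha_i$ independent and standard normal. Let $n_i\ge1$ count the observations of the two entries containing $\alpha_i$. Given the record of the procedure, the $\alpha_i$ are independent and normal with variances $1/(1+n_i)$. At least half of the indices have $1+n_i\le4B/h$. Letting $\Gamma\to\infty$, we obtain

$$
\frac34\le\Big(2\Phi\big(8\eta\sqrt{B/h}\big)-1\Big)^{h/2}.
$$

Hence $1-\Phi(8\eta\sqrt{B/h})\le\log(4/3)/h$, which implies the assertion. □

For games of this size, with $\delta=1/4$ and $\eta^2\le1/h$, Theorem 5.1 gives the value from $Kh/\eta^2$ observations. When the payoffs are not bounded in advance, the value is therefore cheaper to find than a nearly optimal strategy, by a factor of order at least $\log h$.
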